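\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Wg}{\operatorname{Wg}}
\newcommand{\Her}{\mathcal H}
\newcommand{\Orb}{\mathcal O}

\begin{document}

\title{Auxiliary measures and orbits with matrix eigenvalues:\\ A Markov--Krein approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local free cumulants of the quantum symmetric simple exclusion process (QSSEP) are the free cumulants of an auxiliary classical process. We ask which other processes arise in this way from Hermitian random matrices, and we solve the exact, finite size, form of this question. Given Hermitian $d\times d$ matrices $F_1,\dots,F_N$ with $d\le N$, the identity $\E\det(1-QM)^{-N}=\prod_k\det(1-QF_k)^{-1}$ has a bounded Hermitian solution $M$ if and only if the $F_k$ are totally ordered. For $d=N$ and a strictly increasing chain, the solution is an explicit measure on a flag manifold, whose points have the $F_k$ as matrix-valued eigenvalues. We deduce that every bounded, $L^1$-continuous process with totally ordered paths is the auxiliary process of a large structured ensemble. These ensembles include Haar-rotated matrices and an ensemble with the local free cumulants of QSSEP. We give applications to mixtures of Wishart laws, to spectra of subblocks and to zeros of permanents.
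\end{abstract}

\tableofcontents

\section{Introduction and general statements}

Bernard and Hruza \cite{BH} singled out a class of large Hermitian random matrices whose law may depend on the position of the entries. These ensembles are invariant under conjugation by diagonal unitaries. The spectra of their subblocks are determined by the \emph{local free cumulants}
\begin{equation}
g_n(x_1,\dots,x_n)=\lim_{N\to\infty}N^{n-1}C_n[M_{i_1i_2},M_{i_2i_3},\dots,M_{i_ni_1}],\qquad x_l=i_l/N,
\end{equation}
where the indices are distinct. In two of their examples there is a classical real process $(a_x)_{x\in[0,1]}$ such that, for all $n$,
\begin{equation}\label{eq:aux}
g_n(x_1,\dots,x_n)=\kappa_n(a_{x_1},\dots,a_{x_n}),
\end{equation}
with $\kappa_n$ the free cumulants. For a Haar-rotated matrix $UDU^\dagger$, the variable $a_x$ does not depend on $x$. For the steady state of QSSEP, $a_x(t)=1_{t<x}$ with $t$ uniform in $[0,1]$ \cite{BJ,Biane}. We call $(a_x)$ an \emph{auxiliary process} of the ensemble, and its law an \emph{auxiliary measure}.

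A footnote of \cite{BH} asks whether every ensemble has an auxiliary measure. For positive measures the answer is no: a Gaussian matrix with variance profile $g_2(x,y)=|x-y|$ has none, since this kernel is not a covariance. We study the opposite question, which we have not seen raised:
\begin{quote}
\emph{Which measures are auxiliary measures, and what do their sample paths mean for the matrix?}
\end{quote}
The difficulty is positivity. Formula \eqref{eq:aux} prescribes cumulants, but gives no reason for them to come from a probability measure on Hermitian matrices. On the general problem of realizing prescribed $g_n$, see \cite[Remark 4.3]{BB}.

We show that it is enough for the paths to be totally ordered, and that this is also necessary for the exact form of the problem. The paths then play the role of eigenvalues of $M$, in a matrix-valued sense.

The link is a matrix version of the Markov--Krein identity. Its scalar version describes B-splines and means of Dirichlet processes \cite{CuS,CR,Kerov}. When the $F_k$ are multiples of the identity it describes unitary orbits and matrix Dirichlet laws; see \cite{Hua,LMR,Ol} for the closest results. A different multivariate extension is studied in \cite{ZO}. To our knowledge, the case of general Hermitian $F_k$ treated here is new. Two classical ideas enter the proof: Cauchy integrals over the unitary group \cite{Hua}, and the generalized orthogonality of eigenvectors in monotone nonlinear eigenvalue problems \cite{Had}.

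The remainder of this section states the results. They are proved in Section \ref{sec:proofs} and applied in Section \ref{sec:app}.

As for notation, $C_n$ denotes classical cumulants, and $\Her_d$ is the space of Hermitian $d\times d$ matrices. We write $F\le F'$ (resp.\ $F<F'$) if $F'-F$ is positive semidefinite (resp.\ definite). A family is a \emph{chain} if any two of its members are comparable. The matrix $U$ is Haar unitary, with columns $u_k$, and $\#\sigma$ is the number of cycles of a permutation $\sigma$.

\subsection{Exact auxiliary measures and matrix knots}

A real $N\times N$ array $(a_{ik})$ is a process on $N$ sites with $N$ equally likely paths, its columns. We call it an \emph{exact} auxiliary process of a random matrix $M$ if, for all $n$ and all indices,
\begin{equation}\label{eq:W}
\E[M_{i_1j_1}\cdots M_{i_nj_n}]=\sum_{\sigma,\tau\in S_n}\delta_\sigma\,\Wg(\sigma\tau^{-1})\prod_{c\text{ cycle of }\tau}\ \sum_{k=1}^N\ \prod_{l\in c}a_{i_lk}.
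\end{equation}
Here $\delta_\sigma=\prod_l\delta_{j_l,i_{\sigma(l)}}$, and $\Wg$ is the Weingarten function of $U(N)$ \cite{CS}. If all rows are equal, \eqref{eq:W} is the moment formula for $UDU^\dagger$. In general it is that formula with the moments of $D$ replaced by the joint moments of the process. Its large $N$ limit is \eqref{eq:aux}.

It helps to regard each path as a diagonal matrix, and then to allow non-diagonal ones. Let $F_1,\dots,F_N\in\Her_d$. We say that a bounded random $d\times d$ matrix $M$ \emph{has knots} $F_1,\dots,F_N$ if
\begin{equation}\label{eq:MK}
\E\det(1-QM)^{-N}=\prod_{k=1}^N\det(1-QF_k)^{-1}
\end{equation}
for all complex matrices $Q$ near $0$. For $d=1$ this defines the B-spline law with knots $F_k$. Replacing $Q$ by $VQV^\dagger$ shows that, for any matrix $V$ with $d$ rows,
\begin{equation}\label{eq:cov}
V^\dagger MV\ \text{ has knots }\ V^\dagger F_1V,\dots,V^\dagger F_NV.
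\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le d\le N$ and $F_1,\dots,F_N\in\Her_d$. There is a bounded random Hermitian matrix $M$ with knots $F_1,\dots,F_N$ if and only if the $F_k$ form a chain. Its law is then unique. If $F_1\le\dots\le F_N$, then $F_1\le M\le F_N$ almost surely.
\end{theorem}

The knots need not commute or be distinct. A single incomparable pair, however close together, rules out a solution.

\begin{corollary}\label{cor:exact}
For a bounded random $N\times N$ matrix, \eqref{eq:W} is equivalent to \eqref{eq:MK} with $F_k=\operatorname{diag}(a_{1k},\dots,a_{Nk})$. Hence an array is an exact auxiliary process of a bounded random Hermitian matrix if and only if its columns can be permuted so that every row is non-decreasing.
\end{corollary}

\subsection{Orbits with matrix eigenvalues}

A unitary orbit with distinct eigenvalues $\lambda_k$ is cut out by the equations $\det(\lambda_k-M)=0$. The solution of \eqref{eq:MK} is obtained by replacing the numbers $\lambda_k$ by matrices.

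\begin{theorem}\label{thm:orbit}
Let $F_1<\dots<F_N$ in $\Her_N$. The set
\[
\Orb_F=\{M\in\Her_N:\ \det(F_k-M)=0\text{ for }k=1,\dots,N\}
\]
is a compact manifold diffeomorphic to $U(N)/U(1)^N$. On it, $F_k-M$ has $k-1$ positive and $N-k$ negative eigenvalues. The law in Theorem \ref{thm:main} is
\begin{equation}\label{eq:leray}
\frac1{Z_N}\prod_{k=1}^N\delta\big(\det(F_k-M)\big)\,dM,
\end{equation}
where $dM$ is Lebesgue measure and $Z_N$ does not depend on the $F_k$.
\end{theorem}

For diagonal knots, \eqref{eq:leray} is in general a structured ensemble. It is nevertheless as computable as a Haar orbit, since all its moments are given by \eqref{eq:W}.

\subsection{Large structured ensembles}

We call a process \emph{monotone} if it is realized on $([0,1],dt)$ by a bounded function $a_x(t)$ that is non-decreasing in $t$ for every $x$, with $x\mapsto a_x$ continuous in $L^1(dt)$.

\begin{theorem}\label{thm:large}
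Let $(a_x)$ be monotone, and let $M$ be the Hermitian matrix of Corollary \ref{cor:exact} for $a_{ik}=a_{i/N}(k/N)$. Then $\|M\|\le\sup|a|$, and the law of $M$ is invariant under conjugation by diagonal unitaries. For fixed $n$, uniformly in the indices,
\begin{equation}\label{eq:cum}
C_n[M_{i_1j_1},\dots,M_{i_nj_n}]=\sum_{\sigma\in S_n}\delta_\sigma K_\sigma,\qquad K_\sigma=O(N^{2-n-\#\sigma}).
\end{equation}
If $\sigma$ is an $n$-cycle and $x_l=i_l/N$, then
\begin{equation}\label{eq:cycle}
N^{n-1}K_\sigma=\kappa_n(a_{x_1},a_{x_{\sigma(1)}},\dots,a_{x_{\sigma^{n-1}(1)}})+O(N^{-1}),
\end{equation}
and these free cumulants are continuous on $[0,1]^n$. In particular \eqref{eq:aux} holds.
\end{theorem}

These statements give the axioms of \cite{BH}, in the refined form of \cite{BH2}. For the last axiom, note that $r$ loops on disjoint sets of indices force $\#\sigma\ge r$. When indices coincide, several $n$-cycles can contribute to \eqref{eq:cum}; for instance $N^2C_3[M_{ii},M_{ii},M_{ii}]\to2g_3(x,x,x)$. The continuity axiom must be read with these multiplicities already for Haar-rotated matrices.

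In the limit, the order condition is optimal as a condition on supports. \emph{A set of continuous paths is totally ordered if and only if every finitely supported probability measure on it is an auxiliary measure.} One direction is Theorem \ref{thm:large}. For the other, the uniform measure on two paths $f,f'$ gives $g_2(x,y)=\frac14(f-f')(x)\,(f-f')(y)$. This must be non-negative for $x\ne y$, being a limit of $N\,\E|M_{ij}|^2$. We do not decide whether an individual measure with unordered paths can satisfy \eqref{eq:aux} in the limit only.

\section{Proofs}\label{sec:proofs}

Equation \eqref{eq:MK} always has a non-Hermitian solution, given by an integral over $U(N)$. When the knots are ordered, we deform $U(N)$ inside $GL_N(\mathbb C)$ to a contour on which the solution is Hermitian and the integration form is positive. When they are not, we show that its Fourier transform grows too fast.

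\subsection{Contour integrals}

On $GL_d(\mathbb C)$, let $\omega$ be a constant multiple of $(\det Z)^{-d}\bigwedge_{i,j}dZ_{ij}$. This form is invariant under left and right multiplication. It does not vanish on $U(d)$, because the anti-Hermitian matrices span all matrices over $\mathbb C$. We orient $U(d)$ and fix the constant so that $\omega$ restricts to the Haar probability measure $dU$.

If $f$ is holomorphic on $GL_d(\mathbb C)$, then $f\omega$ is closed. Stokes' theorem gives
\begin{equation}\label{eq:stokes}
\int_{U(d)}\gamma^*(f\omega)=\int f(U)\,dU
\end{equation}
for every smooth $\gamma:U(d)\to GL_d(\mathbb C)$ homotopic to the inclusion.

Take first $d=N$. For an invertible matrix $g$ with columns $g_k$, define $T(g)$ by
\begin{equation}
T(g)\,g_k=F_k\,g_k,\qquad k=1,\dots,N.
\end{equation}
The map $T$ is holomorphic, and $T(U)=\sum_kF_ku_ku_k^\dagger$.

\begin{lemma}\label{lem:T}
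For any $F_1,\dots,F_N\in\Her_N$, the matrix $T(U)$ has knots $F_1,\dots,F_N$.
\end{lemma}

\begin{proof}
Let $L(g)=(1-QT(g))g$. Its $k$-th column is $(1-QF_k)g_k$. So $L$ is a linear map of $g$, with determinant $\prod_k\det(1-QF_k)$, and
\[
L^*\omega=\prod_k\det(1-QF_k)\cdot\det(1-QT(g))^{-N}\,\omega .
\]
For small $Q$, the restriction of $L$ to $U(N)$ is homotopic to the inclusion, through $sQ$ with $s\in[0,1]$. Apply \eqref{eq:stokes} with $f=1$.
\end{proof}

Next we invert \eqref{eq:MK}. For $F_k\in\Her_d$ and large $\rho$, set
\[
\Phi_{F_1,\dots,F_N}(Q)=\int_{U(d)}\frac{e^{\tr QZ}\,(\det Z)^d}{\prod_k\det(Z-F_k)}\,dU,\qquad Z=\rho U .
\]

\begin{lemma}\label{lem:inv}
Let $d\le N$, and let $M$ be a bounded random matrix, Hermitian or not, with knots $F_1,\dots,F_N$. There is a constant $c_{N,d}\neq0$ such that, for all $Q$,
\begin{equation}\label{eq:inv}
\Phi_{F_1,\dots,F_N}(Q)=c_{N,d}\,(\det Q)^{N-d}\ \E\,e^{\tr QM}.
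\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:MK} at $Z^{-1}$ reads $\prod_k\det(Z-F_k)^{-1}=\E\det(Z-M)^{-N}$. Fix a value of $M$. Apply \eqref{eq:stokes} to $\gamma(U)=\rho U-M$ and $f(W)=e^{\tr QW}(\det W)^{d-N}$. Since $(\det Z)^d\omega$ is translation invariant, we get
\[
\int\frac{e^{\tr QZ}(\det Z)^d}{\det(Z-M)^N}\,dU=e^{\tr QM}\psi(Q),\qquad \psi(Q)=\int e^{\tr QU}(\det U)^{d-N}dU .
\]
By invariance of $dU$, $\psi(Q)=\psi(1)(\det Q)^{N-d}$ for unitary $Q$, hence for all $Q$ by holomorphy. Let $\partial$ be the matrix of derivatives $\partial_{ij}=\partial/\partial Q_{ji}$. Then $\det(\partial)^{N-d}\psi$ equals $1$ at $Q=0$, so $\psi(1)\ne0$. Now average over $M$.
\end{proof}

Thus, for $d\le N$, the knots determine the expectation of every polynomial in the entries of $M$. For bounded Hermitian $M$ they determine the law, which is the uniqueness in Theorem \ref{thm:main}. Conversely, these expectations determine the left side of \eqref{eq:MK}, by expansion in $Q$. So for $d=N$, a bounded $M$ has knots $F_1,\dots,F_N$ if and only if
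\begin{equation}\label{eq:same}
\E\,p(M)=\E\,p(T(U))\quad\text{for every polynomial $p$ in the entries.}
\end{equation}

For diagonal knots, $T(U)_{ij}=\sum_ka_{ik}U_{ik}\overline{U_{jk}}$. The Weingarten formula \cite[Corollary 2.4]{CS} then turns \eqref{eq:same} into \eqref{eq:W}. Hence Corollary \ref{cor:exact} follows from Theorem \ref{thm:main}.

\subsection{Necessity of the order}

Suppose that a bounded Hermitian $M$ has knots $F_1,\dots,F_N$, and that $F_1-F_2$ has both a positive and a negative eigenvalue. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. There is a $d\times2$ matrix $V$ with $V^\dagger(F_1-F_2)V=2\sigma_3$. By \eqref{eq:cov} we may therefore assume
\[
d=2,\qquad F_1=B+\sigma_3,\qquad F_2=B-\sigma_3,\qquad B\in\Her_2 .
\]

The other knots can be removed by the differential operator $\mathcal D=\prod_{k\ge3}\det(\partial-F_k)$. It multiplies $e^{\tr QZ}$ by $\prod_{k\ge3}\det(Z-F_k)$, so that $\mathcal D\,\Phi_{F_1,\dots,F_N}=\Phi_{F_1,F_2}$. Applying $\mathcal D$ to \eqref{eq:inv} gives
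\[
\Phi_{F_1,F_2}(Q)=\E\big[P(Q,M)\,e^{\tr QM}\big]
\]
for some polynomial $P$. As $M$ is bounded and Hermitian, $\Phi_{F_1,F_2}(is\sigma_1)$ grows at most polynomially for real $s$.

On the other hand, Lemmas \ref{lem:T} and \ref{lem:inv} with $N=d=2$ give $\Phi_{F_1,F_2}(Q)=c_{2,2}\,\E\,e^{\tr QT}$, where
\[
T=B+\sigma_3(u_1u_1^\dagger-u_2u_2^\dagger)=B+\sigma_3\,(\vec n\cdot\vec\sigma)
\]
and $\vec n$ is uniform on the unit sphere. We have $\tr(is\sigma_1T)=is\tr(\sigma_1B)+2sn_2$, and $n_2$ is uniform on $[-1,1]$. Therefore
\[
|\Phi_{F_1,F_2}(is\sigma_1)|=|c_{2,2}|\,\frac{\sinh 2s}{2s}.
\]
This grows exponentially, a contradiction. \qed

\subsection{Construction of the orbit}

Let $d=N$ and $F_1<\dots<F_N$. Let $\Gamma$ be the set of $N\times N$ matrices $g$ with unit columns such that
\begin{equation}\label{eq:orth}
g_j^\dagger(F_k-F_j)\,g_k=0\qquad\text{for all }j,k .
\end{equation}
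For scalar knots, $\Gamma=U(N)$. In general, set
\[
H^k_{jl}=g_j^\dagger(F_k-F_j)\,g_l .
\]
By \eqref{eq:orth}, the matrix $H^k$ is Hermitian, and its $k$-th row and column vanish. Let $S^k$ be its upper left block of size $k-1$, which depends only on $g_1,\dots,g_{k-1}$.

\paragraph{The contour.}
Suppose that $g_1,\dots,g_{k-1}$ are linearly independent, satisfy \eqref{eq:orth} among themselves, and give $S^k>0$. This is vacuous for $k=1$. For a vector $g_k=u+\sum_{l<k}c_lg_l$, the relations \eqref{eq:orth} with $j<k$ read
\begin{equation}\label{eq:GS}
(S^kc)_j=-g_j^\dagger(F_k-F_j)\,u .
\end{equation}
They have a unique solution $c$. Taking $u=0$ shows that a non-zero $g_k$ satisfying these relations lies outside the span of $g_1,\dots,g_{k-1}$. For such a $g_k$, and $k<N$,
\[
S^{k+1}=(S^k\oplus0)+\big(g_j^\dagger(F_{k+1}-F_k)\,g_l\big)_{j,l\le k}>0 .
\]
By induction, every $g\in\Gamma$ is invertible and has $S^k>0$ for all $k$.

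Now solve \eqref{eq:GS} successively with $u=u_k$, normalizing at each step. This shows that, for each $U\in U(N)$, there is exactly one element of $\Gamma$ of the form $\gamma(U)=UR$ with $R$ upper triangular with positive diagonal. The map $\gamma$ is smooth, and Gram--Schmidt orthonormalization is a smooth left inverse. Since every invertible matrix has a factorization $UR$, the map $\gamma$ is an embedding with image $\Gamma$. It is homotopic to the inclusion through $U(1-s+sR)$. It also commutes with right multiplication by diagonal unitaries.

\paragraph{Hermiticity.}
Let $g\in\Gamma$ and $M=T(g)$. By \eqref{eq:orth},
\[
H^k=g^\dagger(F_k-M)\,g ,
\]
so $M$ is Hermitian. Let $\hat H^k$ be $H^k$ with its $k$-th row and column removed. Its upper left block $S^k$ is positive definite. Its lower right block, of size $N-k$, is negative definite, by the same induction for the chain $-F_N<\dots<-F_1$.

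Hence $\hat H^k$ has $k-1$ positive and $N-k$ negative eigenvalues. So has $F_k-M$, whose kernel is therefore spanned by $g_k$. In particular $F_1\le M\le F_N$, and
\[
J=\prod_k\det\hat H^k
\]
is real and non-zero, with a sign that depends only on $N$.

Conversely, let $M\in\Orb_F$, and choose unit vectors $g_k\in\ker(F_k-M)$. Then $g_j^\dagger F_kg_k=g_j^\dagger Mg_k=g_j^\dagger F_jg_k$, so $g\in\Gamma$ and $M=T(g)$. Thus $T$ induces a bijection from $\Gamma/U(1)^N$ onto $\Orb_F$.

\paragraph{Positivity.}
Let $\dot g=gX$ be tangent to $\Gamma$ at $g$. Let $\dot M$ be the corresponding variation of $M$, and put $Y=g^\dagger\dot Mg$. Differentiating $(F_k-M)g_k=0$ gives, for the $k$-th columns,
\[
Y_k=H^kX_k .
\]
So $Y$ lies in the space $\Her^0$ of Hermitian matrices with zero diagonal. Its off-diagonal entries are obtained from those of $X$ by a complex linear map of determinant $J$.

The constraint $\|g_k\|=1$ expresses $\operatorname{Re}X_{kk}$ as a real linear function of the off-diagonal entries of $X$, hence of $Y$. With $\theta_k=\operatorname{Im}X_{kk}$, the map $\dot g\mapsto(Y,\theta)\in\Her^0\times\mathbb R^N$ is therefore injective. Both spaces have real dimension $N^2$, so it is an isomorphism. Pulling back a fixed real volume form $dY\,d\theta$ gives a smooth, real, nowhere vanishing form $\nu$ of top degree on $\Gamma$.

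By left invariance, $\omega$ is a constant multiple of $\bigwedge_{j,k}X_{jk}$, the entries of $X$ being viewed as one-forms. The factors with $j\ne k$ give $J^{-1}\bigwedge_{j\ne k}Y_{jk}$, which has top degree in the $Y$ directions. In the remaining factors we may thus replace $X_{kk}$ by $i\theta_k$. It follows that
\begin{equation}\label{eq:phase}
\omega|_\Gamma=c\,J^{-1}\nu ,
\end{equation}
where the complex constant $c\ne0$ depends only on $N$.

Since $U(N)$ is connected, $\gamma^*\omega$ is a complex constant times a positive density. Its integral is $1$ by \eqref{eq:stokes}. Hence it is a probability measure.

Sample $U$ from this measure and let $M=T(\gamma(U))$. This matrix is Hermitian. Formula \eqref{eq:stokes} with $f=p\circ T$ gives \eqref{eq:same}, so $M$ has knots $F_1,\dots,F_N$.

\paragraph{End of the proof of Theorem \ref{thm:orbit}.}
At $M=T(g)$, use $Y=g^\dagger\dot Mg$ as a coordinate for an arbitrary variation $\dot M\in\Her_N$. The Jacobian of $\dot M\mapsto Y$ is $|\det g|^{2N}$. The differential of $\det(F_k-M)$ is
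\[
-|\det g|^{-2}\,\det\hat H^k\ Y_{kk}.
\]
These $N$ differentials are independent. So $\Orb_F$ is a manifold with tangent space $\{Y\in\Her^0\}$, and the bijection $\Gamma/U(1)^N\to\Orb_F$ is a diffeomorphism.

The powers of $|\det g|$ cancel in $\prod_k\delta(\det(F_k-M))\,dM$, which has density $|J|^{-1}dY$ on the tangent space. By \eqref{eq:phase}, the law of $M$ has density $(2\pi)^N|c|\,|J|^{-1}dY$. This proves \eqref{eq:leray}. \qed

\paragraph{End of the proof of Theorem \ref{thm:main}.}
Let $F_1\le\dots\le F_N$ in $\Her_N$. The solutions for the strict chains $F_k+k\varepsilon$ are uniformly bounded. Any weak limit point as $\varepsilon\to0$ satisfies \eqref{eq:same} and $F_1\le M\le F_N$. If $d<N$, solve the problem for the chain $F_k\oplus0$ in $\Her_N$, and take the upper left $d\times d$ block, using \eqref{eq:cov}. \qed

\subsection{The large $N$ limit}

We prove Theorem \ref{thm:large}. The norm bound is part of Theorem \ref{thm:main}. Invariance follows from \eqref{eq:cov} and uniqueness, because diagonal unitaries commute with the knots. Given \eqref{eq:W}, the rest is the standard expansion for unitarily invariant matrices \cite{CMSS,GGN}, which we include for completeness.

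Write the product over cycles in \eqref{eq:W} as $N^{\#\tau}\varphi^N_\tau$. A product of bounded monotone functions has bounded variation. Hence, uniformly in the indices,
\[
\varphi^N_\tau=\varphi_\tau+O(N^{-1}),\qquad \varphi_\tau=\prod_{c\text{ cycle of }\tau}\int_0^1\prod_{l\in c}a_{x_l}(t)\,dt .
\]
The functions $\varphi_\tau$ are continuous, by the $L^1$-continuity of $a_x$. M\"obius inversion on set partitions gives the sum in \eqref{eq:cum}, with
\[
K_\sigma=\sum_\tau N^{\#\tau}\varphi^N_\tau\sum_\pi\mu(\pi,1_n)\prod_{B\in\pi}\Wg(\sigma\tau^{-1}|_B).
\]
Here $\pi$ runs over the partitions whose blocks are stable under $\sigma$ and $\tau$.

For $N\ge n$ and $\eta\in S_n$, one has $\Wg(\eta)=N^{-n}\sum_r(-N)^{-r}m_r(\eta)$ \cite{MN}. The number $m_r(\eta)$ counts the factorizations of $\eta$ into transpositions $(p_1\,q_1)\cdots(p_r\,q_r)$ with $p_s<q_s$ and $q_1\le\dots\le q_r$. Giving one such factorization on each block of $\pi$ amounts to giving one on $\{1,\dots,n\}$ whose transpositions preserve the blocks.

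The sum over $\pi$ therefore keeps exactly the factorizations of $\sigma\tau^{-1}$ whose transpositions, together with $\sigma$ and $\tau$, act transitively. For these, the Riemann--Hurwitz inequality gives $r\ge\#\sigma+\#\tau-2$. Thus $K_\sigma=O(N^{2-n-\#\sigma})$.

If $\sigma$ is an $n$-cycle, only $\pi=1_n$ occurs. By \cite[Corollary 2.7]{CS},
\[
N^{n-1+\#\tau}\Wg(\sigma\tau^{-1})=N^{\#\tau+\#(\sigma\tau^{-1})-n-1}\big(\mathrm{Moeb}(\sigma\tau^{-1})+O(N^{-2})\big).
\]
The exponent is at most $0$. It vanishes exactly when $\tau$ corresponds to a non-crossing partition for the cyclic order $\sigma$. In that case $\mathrm{Moeb}(\sigma\tau^{-1})$ is the non-crossing M\"obius function $\mu_{NC}(\tau,1_n)$ \cite{NS}. Since $\sum_\tau\mu_{NC}(\tau,1_n)\varphi_\tau$ is the free cumulant, we obtain \eqref{eq:cycle}. \qed

\section{Applications}\label{sec:app}

\subsection{Gluing Haar-rotated matrices}\label{sec:glue}

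Let $(\lambda_x)_{x\in[0,1]}$ be a weakly continuous family of probability measures on a fixed compact interval, and let $a_x$ be the quantile function of $\lambda_x$. This is a monotone process. Theorem \ref{thm:large} gives an ensemble with
\[
g_n(x,\dots,x)=\kappa_n(\lambda_x).
\]
Thus any continuous field of local spectral laws can be glued into one structured ensemble.

Suppose that $\lambda_x$ is constant on an interval $I$. By \eqref{eq:cov}, the subblock $M_I$ has scalar knots. By uniqueness, it has exactly the law of a subblock of a Haar-rotated matrix, at every $N$.

\subsection{Mixtures of Wishart laws}

Theorem \ref{thm:main} also decides when a sample covariance matrix with unequal covariances can be imitated by one with a common random covariance.

\begin{proposition}
Let $d\le N$, and let $\xi_1,\dots,\xi_N\in\mathbb C^d$ be independent circular complex Gaussian vectors with covariances $F_k\ge0$. The law of $S=\sum_k\xi_k\xi_k^\dagger$ is a mixture of complex Wishart laws with $N$ degrees of freedom if and only if the $F_k$ form a chain.
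\end{proposition}

\begin{proof}
The right side of \eqref{eq:MK} is $\E\,e^{\tr QS}$. For bounded $M\ge0$, the left side is the same transform for the Wishart mixture with random covariance $M$. By Theorem \ref{thm:main}, it remains to check that a mixing covariance is necessarily bounded.

Put $m=\max_k(F_k)_{ii}$. The entry $S_{ii}$ is stochastically at most $m$ times a Gamma variable of shape $N$. Under the mixture, it is $M_{ii}$ times an independent such variable. So $\E M_{ii}^n\le m^n$ for all $n$, and $M_{ii}\le m$. As $M\ge0$, this bounds $M$.
\end{proof}

\subsection{Spectrum of subblocks}

Let $M$ be as in Theorem \ref{thm:large}. Let $h\ge0$ be bounded and piecewise continuous, and put $h_i=h(i/N)$ and $M_h=h^{1/2}Mh^{1/2}$.

By \cite[Theorem 1]{BH}, the limiting resolvent of $M_h$ is $\int\alpha(x)\,dx$, as a formal series in $1/z$. Here $\alpha=(z-hb)^{-1}$, and $b=\delta\mathcal F_0/\delta p$ at $p=h\alpha$, where
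\[
\mathcal F_0[p]=\sum_{n\ge1}\frac1n\int g_n(x_1,\dots,x_n)\prod_lp(x_l)\,dx_l .
\]
By multilinearity, the $n$-th integral is the $n$-th free cumulant of $a[p]=\int p(x)a_x\,dx$. This is all that the evaluation of $\mathcal F_0$ for QSSEP in \cite{BH} uses, and it gives
\[
\mathcal F_0[p]=w-1-\int_0^1\log\big(w-a[p](t)\big)\,dt,\qquad\int_0^1\frac{dt}{w-a[p](t)}=1 .
\]
With $\beta=(w-a[p])^{-1}$ we get $b(x)=\int a_x(t)\beta(t)\,dt$. Also $w=1+\int pb=z\int\alpha$. The equations of \cite{BH} therefore say that $\int\beta=1$ and that
\[
\alpha(x)\,\big(z-h(x)a_x(t)\big)\,\beta(t)
\]
integrates to $1$ in each of the variables $x$ and $t$. This is a matrix scaling problem, of the kind that governs large permanents. The connection is exact.

\begin{proposition}\label{prop:per}
For every $N$,
\[
\E\det(z-M_h)=\frac1{N!}\per\big(z-h_ia_{ik}\big)_{i,k\le N}.
\]
As $N\to\infty$, the empirical distribution of the zeros of this polynomial converges weakly to the limiting spectral measure of $M_h$.
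\end{proposition}

\begin{proof}
By \eqref{eq:cov}, $M_h$ has knots $hF_k$. By \eqref{eq:same} for these knots, the expectation equals
\[
\sum_{\pi\in S_N}\prod_k\big(z-h_{\pi(k)}a_{\pi(k)k}\big)\ \E\Big[\operatorname{sgn}(\pi)\prod_kU_{\pi(k)k}\ \overline{\det U}\Big].
\]
The last expectation does not depend on $\pi$, by invariance under permutations of the rows of $U$. Its sum over $\pi$ is $\E|\det U|^2=1$. This proves the identity.

Expand $\log\E\exp\tr\log(1-M_h/z)$ in cumulants, as a formal series in $1/z$. The $n$-th power sum of the zeros is then $\E\tr M_h^n$ plus a finite linear combination, with coefficients independent of $N$, of cumulants of at least two traces. These cumulants are $O(1)$ by Appendix \ref{app}. So the zeros have the same limiting moments as the eigenvalues.

The zeros are real by the monotone column permanent theorem \cite{BHVW}, which states that $\per(z+b_{ik})$ has only real zeros when all columns of $(b_{ik})$ are weakly decreasing. We apply it to the transpose of $(-h_ia_{ik})$. The limiting spectral measure has compact support, so convergence of moments implies weak convergence.
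\end{proof}

\subsection{QSSEP}

Take for $\lambda_x$ the Bernoulli law of mean $x$ in Section \ref{sec:glue}. Then $a_x(t)=1_{t>1-x}$, which has the same law as the process $1_{t<x}$. The resulting ensemble has the local free cumulants of QSSEP. At this level, QSSEP is the monotone gluing of Haar-rotated projections with density profile $x$. We do not identify the two laws at finite $N$.

For $h=1$, reversing the order of the columns gives
\[
\per(z-a_{ik})=z^NA_N\Big(\frac{z-1}z\Big),\qquad A_N(u)=\sum_{\pi\in S_N}u^{\#\{i\,:\,\pi(i)\le i\}},
\]
and $A_N$ is the Eulerian polynomial. Bernard and Hruza found that $y=\log\frac\lambda{1-\lambda}$, for $\lambda$ an eigenvalue of the QSSEP matrix, has the limiting law $dy/(\pi^2+y^2)$. By Proposition \ref{prop:per}, this is the same statement as the log-Cauchy law for the zeros of Eulerian polynomials, which goes back to Sobolev \cite{Sob}.

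Finally, monotone processes form a convex cone when realized on a common $t$. For $s\ge0$, the process $1_{t>1-x}+st$ interpolates, after rescaling, between the two examples of \cite{BH}. It has
\[
g_2(x,y)=\min(x,y)-xy+\frac s2\big(x(1-x)+y(1-y)\big)+\frac{s^2}{12}.
\]
The term linear in $s$ would be absent from a sum of independent QSSEP and Haar-rotated matrices.

\appendix
\section{Cumulants of traces}\label{app}

We show that \eqref{eq:cum} implies $C_r[\tr M_h^{n_1},\dots,\tr M_h^{n_r}]=O(N^{2-r})$.

Let $n=n_1+\dots+n_r$, and let $\eta\in S_n$ have cycles of lengths $n_1,\dots,n_r$. Expand the traces in the entries $M_{i_li_{\eta(l)}}$. The formula for cumulants of products gives a sum over the partitions $\pi$ that connect the cycles of $\eta$. Applying \eqref{eq:cum} to each block gives a further sum over the permutations $\sigma$ that preserve the blocks of $\pi$.

Each term is $O(N^{2\#\pi-n-\#\sigma})$, where $\#\pi$ is the number of blocks. There are $N^{\#(\eta\sigma^{-1})}$ admissible choices of indices. If $\sigma$ and $\eta$ generate a group with $m$ orbits, the Riemann--Hurwitz inequality gives
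\[
\#\sigma+r+\#(\eta\sigma^{-1})\le n+2m .
\]
The partition $\pi$ arises from the cycles of $\sigma$ by $\#\sigma-\#\pi$ mergers, which must connect these $m$ orbits. So $m-1\le\#\sigma-\#\pi$. The total exponent of $N$ is therefore at most $2(\#\pi-\#\sigma+m)-r\le2-r$.

\end{document}
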